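# Name Your Deal: The Price of Anarchy of Preferred Deals with Independent Valuations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preferred deal gives an advertiser priority access to impressions at a fixed price. These contracts are known to be approximately optimal when they are designed by a publisher who knows every buyer's value distribution. We show that, for welfare, the designer is largely unnecessary. We study the market in which each buyer proposes one deal and the publisher ranks the proposals by price. For independent bounded valuations, every mixed Nash equilibrium obtains at least a fraction $\gamma\approx0.727$ of the welfare of the optimally designed sequence of deals, and this constant is tight. The fraction tends to one as the largest utility of a buyer becomes small relative to the welfare. Every Nash equilibrium also obtains at least $2/3$ of the first-best welfare. As the buyers' surplus becomes dispersed, this guarantee tends to the Hill–Kertz constant $0.745$, which even a fully informed designer cannot improve in the worst case.

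## 1. INTRODUCTION

A publisher who has signed several preferred deals offers each impression down a priority list, often called a waterfall, until some advertiser buys it at his contract price. The format suits advertisers who can evaluate an impression better than the publisher can. Its cost is cherry-picking: an early buyer may take an impression that a later one values more.

Mirrokni and Nazerzadeh [15] asked whether these contracts are near-optimal. Their algorithm obtains $1/2$ of the first best for independent valuations, and $1/3$ when the valuations share an additive common component. For independent valuations, their design problem is the order-selection prophet inequality, whose sharp constant $0.745$ was recently established [14, 17, 19].

These guarantees require a publisher who knows all the distributions and dictates all the terms. Yet preferred deals exist because advertisers know things that the publisher does not, and, as [15] points out, the terms are negotiated in practice. It is therefore natural to ask whether the efficiency comes from the contract or from its designer.

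We remove the designer. Each buyer names his own deal, and the publisher only sorts the deals by price. For independent bounded valuations, we prove the following.

- **The exact price of anarchy** (Section 3). Every mixed Nash equilibrium obtains at least a fraction $\gamma\approx0.727$ of the welfare of the best sequence of deals. The constant solves an explicit equation and cannot be improved.
- **A first welfare theorem** (Section 4). If no buyer's utility exceeds a fraction $\sigma$ of the welfare, the loss relative to the best sequence of deals is at most $\sigma\ln(e/\sigma)$. This holds even for coarse correlated equilibria.
- **The optimal prophet constant in equilibrium** (Section 5). Every Nash equilibrium obtains at least $2/3$ of the first best. If no buyer receives more than $1/N$ of the buyers' total utility, every coarse correlated equilibrium obtains at least a fraction $\Gamma_N$ of it. Here $\Gamma_N$ increases from $1-1/e$ to the Hill–Kertz constant $0.745$.

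With the additive common component of [15], we show that every coarse correlated equilibrium still obtains at least $0.387$ of the first best.

Our guarantees concern welfare. In [15], revenue and welfare coincide because the informed publisher takes the whole surplus. In our market, competition determines how the surplus is divided, and we make no claim about the publisher's share. A lone buyer, for instance, pays nothing.

### Related Work

Three lines of work are closest to ours.

**Deals and prophet inequalities.** Deng, Lahaie and Mirrokni [3] extend deal design to budgets and other convex constraints. Kveton et al. [13] study a publisher who learns a waterfall. The constant $0.745$ comes from the i.i.d. prophet inequality [1, 8, 12]. Peng and Tang [17], Singhal [19] and Li [14] show that it is also attainable for non-identical distributions when a designer chooses the order. A mixed equilibrium of our market has the form of the random arrival-time rules of [16], except that the buyers choose their own arrival times. Prophet inequalities with correlated values are studied in [2, 10].

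**Right-to-choose auctions.** Our market is essentially the single-bid auction of Devanur, Morgenstern, Syrgkanis and Weinberg [5], applied to a stream of impressions; see also [4]. They prove an $O(\log m)$ price of anarchy for $m$ items and subadditive buyers. The independent-impressions model allows sharp constants.

**First-price auctions.** The deviation in Lemma 1, and the bound $1-1/e$ that follows from it, adapt the smoothness argument of Syrgkanis and Tardos [20]. Following [7, 9], Jin and Lu [11] proved that the price of anarchy of the first-price auction is $1-1/e^2$; see [21] for a short proof. From this literature we borrow the use of bid distributions and first-order conditions, and the shape of the worst case, in which one large buyer faces many small ones. The theorem of [11] does not apply here. Our buyers have a single price and choose which impressions it covers, and the benchmark may make those choices differently.

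## 2. SETTING & PRELIMINARIES

There are $n$ risk-neutral buyers with quasi-linear utilities. Impressions are i.i.d., and all quantities are expectations per impression. Except in Proposition 1, the valuations $v_1,\dots,v_n$ are independent, with arbitrary distributions on a bounded interval $[0,\bar v]$.

Let $R_i(\mu)$ be the expected value that buyer $i$ collects by accepting the top fraction $\mu$ of his distribution, randomizing at atoms. Define
$$U_i(p)=\mathrm E[(v_i-p)^+]=\max_{\mu}\{R_i(\mu)-p\mu\},\qquad \Lambda_i(p)=\Pr[v_i>p].$$
The function $U_i$ is convex, and its right derivative is $-\Lambda_i\in[-1,0]$.

### 2.1 Preferred Deals and Benchmarks

Under a **deal** $(\rho_i,\mu_i)$, buyer $i$ purchases the best fraction $\mu_i$ of the impressions offered to him, at price $\rho_i$ each. As in [15], the fraction is met in expectation. A buyer who wishes to exceed a minimum purchase is represented by a larger $\mu_i$.

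A **sequence of deals** consists of one deal for each buyer and a priority order. An impression reaches buyer $i$ with probability $r_i=\prod_{j\text{ before }i}(1-\mu_j)$. His utility is $r_i(R_i(\mu_i)-\rho_i\mu_i)$, and the welfare is $\sum_i r_iR_i(\mu_i)$.

We use the two benchmarks of [15]. The first is $\omega$, the largest welfare of a sequence of deals. It is also the optimal revenue of an informed publisher, who can charge $\rho_i=R_i(\mu_i)/\mu_i$. The second is the first best, $\mathrm{OPT}=\mathrm E[\max_i v_i]\ge\omega$. We assume $\mathrm{OPT}>0$.

### 2.2 The Deal Market

The buyers simultaneously propose deals $(\rho_i,\mu_i)\in[0,\bar v]\times[0,1]$; a higher price could never give positive utility. The publisher signs all the deals and orders them by decreasing price. Ties are broken by any measurable, possibly randomized, rule that depends only on the proposals.

A *coarse correlated equilibrium* is a joint distribution of proposals under which no buyer gains by switching to a fixed proposal. It is a (mixed) *Nash equilibrium* if the proposals are independent. Utilities are continuous for each fixed order, so the theorem of Simon and Zame [18] gives every instance a Nash equilibrium under some tie-breaking rule. Our guarantees hold under every rule.

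Fix an equilibrium. Let $u_i$ be buyer $i$'s expected utility, let $S=\sum_i u_i$, and let $W\le\omega$ be the expected welfare. Let $Z_i=\rho_i$ if buyer $i$ would accept the impression, and $Z_i=0$ otherwise. The publisher is paid $P=\max_i Z_i$. For $p\geq 0$, put
$$G(p)=\Pr[P\le p],\qquad G_{-i}(p)=\Pr[Z_j\le p\text{ for all }j\ne i].$$
Welfare is utility plus revenue, so
$$W=S+\int_0^\infty(1-G(p))\,dp.\tag{1}$$

**Lemma 1.** *In every coarse correlated equilibrium, $u_i\ge G_{-i}(p)U_i(p)\ge G(p)U_i(p)$ for all $i$ and all $p\ge0$.*

*Proof.* Buyer $i$ can secure zero utility, which covers $p\ge\bar v$. For $p<\bar v$, he can propose a price $p'>p$ and accept when $v_i>p'$. He is then reached with probability at least $G_{-i}(p)$. Let $p'\downarrow p$. ∎

## 3. THE PRICE OF ANARCHY

Let $\alpha$ be the root in $(0,1)$ of
$$1+\ln\alpha=\alpha-2\sqrt\alpha\arctan\sqrt\alpha+\ln(1+\alpha).\tag{2}$$
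The left side minus the right side has derivative $1/\alpha-1+\arctan(\sqrt\alpha)/\sqrt\alpha>0$. It is negative at $0.375$ and positive at $0.376$. The root is therefore unique, and $1/e<0.375<\alpha<0.376$. Define
$$\gamma=\frac1{1+\alpha}\approx0.727.$$

**Theorem 1 (Price of Anarchy).** *For independent valuations, every Nash equilibrium of the deal market satisfies $W\ge\gamma\,\omega$. Conversely, for every $\varepsilon>0$ there is an instance with a strategy profile that is a Nash equilibrium under every tie-breaking rule and has $W\le(\gamma+\varepsilon)\,\omega$.*

The proof starts by laying the optimal deals out along the price axis. Number the buyers from last to first in an optimal order. Backward induction gives
$$V_0=0,\qquad V_i=\max_\mu\{R_i(\mu)+(1-\mu)V_{i-1}\}=V_{i-1}+U_i(V_{i-1}),\qquad V_n=\omega.$$
We assign to buyer $i$ the interval $[V_{i-1},V_i]$ and the *deficit*
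$$d_i=\int_{V_{i-1}}^{V_i}G(p)\,dp-u_i.$$

**Lemma 2.** *In every coarse correlated equilibrium:*

1. $\omega-W\le\sum_i d_i$;
2. $G(p)(V_i-p)\le u_i$ *for all* $p\ge V_{i-1}$;
3. $d_i\le G(V_i)(V_i-V_{i-1})/e$.

*Proof.* For part 1, restrict the integral in (1) to $[0,\omega]$. For part 2, the slope of $U_i$ is at least $-1$, so $U_i(p)\ge V_i-p$ for $p\ge V_{i-1}$. Now apply Lemma 1.

For part 3, let $b=G(V_i)(V_i-V_{i-1})$. If $u_i=0$ or $u_i\ge b$, then $d_i\le0$. Otherwise, integrating $G(p)\le\min\{G(V_i),\,u_i/(V_i-p)\}$ gives $d_i\le u_i\ln(b/u_i)\le b/e$. ∎

Let $\bar p$ be the top of the support of the sale price. Intervals above $\bar p$ have no positive deficit, and intervals below it have deficit at most $1/e$ times their length. The main difficulty is the single interval that contains $\bar p$.

To handle it, we use the fact that a buyer in a Nash equilibrium does not wish to lower his price. This forces the competitors of a large buyer to earn rents of their own. Those rents shrink only if the large buyer wins more often at positive prices, and that reduces his deficit. A potential function solves this trade-off exactly. We prove the guarantee in Appendix A and construct the matching equilibria in Appendix B.

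Lemma 1 alone cannot give Theorem 1, because the theorem fails for coarse correlated equilibria. The first-price example in [6] carries over as follows. Let $v_1=1$ and $v_2=0$. Both buyers propose $(P,1)$, where $\Pr[P\le p]=1/(e(1-p))$ on $[0,1-1/e]$. Ties favor buyer 2 at price zero and buyer 1 otherwise. Buyer 1 earns $1/e$, no fixed deviation is profitable, and $W=(1-1/e)\,\omega$.

## 4. MARKETS WITH SMALL BUYERS

The worst case of Theorem 1 has a buyer who keeps a large part of the welfare. Without such a buyer, the market nearly solves the designer's problem on every instance.

**Theorem 2 (First Welfare Theorem for Deals).** *Let the valuations be independent and let $0<\sigma\le1$. Every coarse correlated equilibrium with $\max_i u_i\le\sigma W$ satisfies*
$$W\ge\big(1-\sigma\ln(e/\sigma)\big)\,\omega.$$

*Proof.* By Lemma 2, $u_i\ge G(V_{i-1})(V_i-V_{i-1})$. Hence
$$d_i\le\int_{V_{i-1}}^{V_i}\big(G(p)-G(V_{i-1})\big)\,dp=\int_{G(V_{i-1})}^{G(V_i)}\big|\{p\in[V_{i-1},V_i]:G(p)>y\}\big|\,dy,$$
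where $|\cdot|$ denotes length. By Lemma 2 again, every $p$ in this set satisfies $V_i-p\le u_i/y\le\sigma\omega/y$. The ranges of $y$ for different buyers do not overlap. Therefore
$$\omega-W\le\int_0^1\min\{\omega,\sigma\omega/y\}\,dy=\omega\,\sigma\ln(e/\sigma).\qquad∎$$

## 5. COMPARISON WITH THE FIRST BEST

For real $N\ge1$ and $w\in[0,1]$, define
$$m_N(w)=\min_{Y\ge0}\Big\{\big((1-Y/N)^+\big)^N+wY\Big\}=Nw-(N-1)w^{N/(N-1)},\tag{3}$$
where $m_1(w)=w$. Let $\Gamma_N\in(0,1)$ solve
$$\int_0^1\frac{dw}{1/\Gamma_N-1+m_N(w)}=1.\tag{4}$$
Then $\Gamma_1=1-1/e$ and $\Gamma_2\approx0.695$. As $N\to\infty$, the function $m_N(w)$ increases to $w(1-\ln w)$, and (4) becomes Kertz's equation [12]. Thus $\Gamma_N$ increases to the Hill–Kertz constant $\Gamma_\infty\approx0.745$.

**Theorem 3 (First-Best Guarantees).** *Let the valuations be independent.*

1. *Every coarse correlated equilibrium with $\max_i u_i\le S/N$ satisfies $W\ge\Gamma_N\,\mathrm{OPT}$.*
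2. *Every Nash equilibrium satisfies $W\ge\frac23\,\mathrm{OPT}$.*

We prove the theorem in Appendix C. The example in Section 3 shows that $\Gamma_1$ is tight. At the other end, there are i.i.d. instances with $\omega/\mathrm{OPT}$ arbitrarily close to $\Gamma_\infty$ [8, 12]. No method of choosing deals has a better worst-case guarantee.

Part 1 also holds for Bayes–Nash equilibria when the buyers' distributions are drawn independently and observed privately, with $u_i$ denoting ex ante utility. Its proof uses only (1), Lemma 1 and the independence of the valuations. Lemma 1 holds for each type of buyer $i$ with the same $G_{-i}$, so it holds after averaging over his types.

Finally, consider the correlated model of [15], in which $v_i=\eta+\nu_i$ and $\eta,\nu_1,\dots,\nu_n$ are independent, bounded and nonnegative. Here a proposal $(\rho_i,\mu_i)$ means that buyer $i$ accepts when $v_i$ lies in the top fraction $\mu_i$ of its marginal distribution.

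**Proposition 1 (Common Values).** *In this model, every coarse correlated equilibrium satisfies $W\ge\frac{e-1}{2e-1}\,\mathrm{OPT}>0.387\,\mathrm{OPT}$.*

The proof is in Appendix D. We do not claim that this constant is tight.

## 6. CONCLUSION

With independent valuations, most of the welfare of optimally designed deals survives when the buyers write the deals themselves. The worst-case loss at a Nash equilibrium is exactly $1-\gamma$, and the loss vanishes when every buyer's utility is small relative to the welfare.

Several questions remain. Against the first best, we place the worst Nash equilibrium between $2/3$ and $\gamma$ but do not determine its exact ratio. We also do not know whether Theorem 1 holds when each buyer may sign several deals. A further direction is to find out how little a publisher needs to know in order to turn this welfare into revenue.

## APPENDIX

## A. PROOF OF THEOREM 1: THE GUARANTEE

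Fix a Nash equilibrium. The variables $Z_i$ are now independent. Let $A_i$ be the distribution function of $Z_i$, so that $G=\prod_i A_i$. Put
$$p_0=\inf\{p\geq 0:G(p)>0\},\qquad \bar p=\min\{p\geq 0:G(p)=1\},\qquad I=\int_0^{\bar p}G.$$

In the next lemma, $x_i(p)$ can be read as buyer $i$'s share of the sales at price $p$.

**Lemma 3.** *There are measurable functions $x_i:[0,\bar p]\to[0,1)$ such that:*

1. $\sum_i x_i=1$ *almost everywhere on* $\{G>0\}$;
2. $A_i'=A_i\,\dfrac{x_i}{1-x_i}\,\dfrac{\Lambda_i}{U_i}$ *almost everywhere on* $\{x_i>0\}$;
3. $\displaystyle u_i\ge\int_0^{\bar p}G\,\frac{x_i}{1-x_i}$.

*Proof.* **Best responses.** Let $(\rho,\mu)$ be a best response of buyer $i$ with $\rho>p_0$ and $\mu>0$. The probability $r$ that he is reached satisfies $0<G_{-i}(\rho-)\le r\le G_{-i}(\rho)$. Since $u_i\ge0$, we have $R_i(\mu)\ge\rho\mu$. Lowering the price to a point of $(p_0,\rho)$ would give positive utility, so $u_i>0$. By Lemma 1,
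$$u_i=r\,(R_i(\mu)-\rho\mu)\le G_{-i}(\rho)U_i(\rho)\le u_i.$$
Equality holds throughout, which implies
$$r=G_{-i}(\rho),\qquad G_{-i}(\rho)U_i(\rho)=u_i,\qquad \mu\le\Pr[v_i\ge\rho].\tag{5}$$

Let $K_i=\{p>p_0:G_{-i}(p)U_i(p)=u_i>0\}$. This set is closed in $(p_0,\infty)$, because $G_{-i}U_i$ is upper semicontinuous and at most $u_i$. Almost every proposal played is a best response. Hence, on $(p_0,\infty)$, the measure $dA_i$ is carried by $K_i$.

**No shared atoms.** Suppose that two of the variables, $Z_j$ and $Z_k$, have atoms at the same point $q>p_0$. With positive probability, $Z_j=Z_k=P=q$, and then the later of these two buyers is not reached. This contradicts the first equality in (5), which says that each of them is almost surely reached when no opponent has $Z_l>q$.

**No gaps.** We claim that the sets $K_i$ cover $(p_0,\bar p)$. Suppose that a point $p$ of this interval lies in none of them. Since $G(p)<1$, their union has a smallest point $q>p$, and every $A_j$ is constant on $[p,q)$.

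Say $q\in K_i$. Then $U_i(p)>U_i(q)>0$, so Lemma 1 gives $G_{-i}(p)<G_{-i}(q)$. Thus some $A_j$ with $j\ne i$ jumps at $q$, and so $q\in K_j$. The same argument applied to $j$ gives a second buyer with an atom at $q$, a contradiction.

**The shares.** Consider $p\in(p_0,\bar p)$ at which every $A_j$ and $U_j$ is differentiable; almost every point is of this kind. Put $\lambda_j=A_j'/A_j$ and $\lambda=\sum_j\lambda_j$. If $p\in K_i$, then $p$ maximizes $G_{-i}U_i$, and hence
$$\lambda-\lambda_i=\Lambda_i/U_i>0.$$
Some $K_i$ contains $p$, so $\lambda>0$. Define $x_i=\lambda_i/\lambda$ at these points, and $x_i=0$ elsewhere. If $x_i(p)>0$, then $p\in K_i$, so $x_i<1$ and $x_i/(1-x_i)=\lambda_iU_i/\Lambda_i$. This proves parts 1 and 2.

Let $H_i$ be the distribution function of buyer $i$'s price. By (5), $A_i'\le\Lambda_iH_i'$ almost everywhere above $p_0$. Therefore, almost everywhere on $\{x_i>0\}$,
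$$G\,\frac{x_i}{1-x_i}=G_{-i}U_i\,\frac{A_i'}{\Lambda_i}\le u_iH_i'.$$
Integrating proves part 3. ∎

Let $c_i=\int_0^{\bar p}Gx_i$. By Lemma 3, $c_i\le u_i$ and $\sum_i c_i=I$. Equation (1) then gives, for every buyer $j$,
$$W=\bar p+S-I\ \ge\ \bar p+u_j-c_j\ \ge\ \bar p.\tag{6}$$
The function $x/(1-x)$ is convex. For $u_j>0$ and $\ell\le\bar p$, part 3 of Lemma 3 and Jensen's inequality therefore give
$$\int_0^\ell Gx_j\le\frac{u_jI_\ell}{u_j+I_\ell},\qquad\text{where } I_\ell=\int_0^\ell G.\tag{7}$$

We next define the potential. For $z\ge0$, let $\phi(z)=\big((\sqrt\alpha-\sqrt z)^+\big)^2$. Maximizing over $y$ shows that
$$\frac{\alpha y}{1+y}-zy\le\phi(z)\qquad\text{for all }y\ge0.\tag{8}$$
For $z>0$, equality holds at $y=(\sqrt{\alpha/z}-1)^+$.

Let $\zeta$ solve $\zeta'=1+\phi(\zeta)$ with $\zeta(0)=0$. It reaches $\alpha$ at time
$$T=\int_0^\alpha\frac{dz}{1+\phi(z)}=2\sqrt\alpha\arctan\sqrt\alpha-\ln(1+\alpha).$$
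The function $\zeta(t)-t$ increases until time $T$ and equals $\alpha-T$ afterwards. By (2),
$$\zeta(t)\le t+1+\ln\alpha,\quad\text{with equality for }t\ge T.\tag{9}$$

**Lemma 4.** *Suppose that $\ell:=V_{j-1}\le\bar p<V_j$, that $u_j=1$, and that $M:=V_j-\ell>1$. Let $h(w)=w-1-\ln w$. Then*
$$d_j+\alpha\int_\ell^{\bar p}Gx_j-\alpha(\bar p-\ell+1)\le-h(\alpha M).$$

*Proof.* Drop the subscript $j$, and call the left side $J$. Since $d=M-1-\int_\ell^{\bar p}(1-G)$,
$$J=M-(1+\alpha)+\int_\ell^{\bar p}\big[G(1+\alpha x)-(1+\alpha)\big]\,dp.$$
We have $U(\ell)=M>1$, and $U(\bar p)\le1$ by Lemma 1. Choose $p_1\in(\ell,\bar p]$ with $U(p_1)=1$.

The integrand is nonpositive. The integral can therefore only increase if we restrict it to $[\ell,p_1]$ and multiply the integrand by $\Lambda\le1$. We have $\int_\ell^{p_1}\Lambda=M-1$, and $G\le A/U$ by Lemma 1. Let $t(p)=\ln(M/U(p))$, so that $t'=\Lambda/U$ almost everywhere. Then
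$$J\le-\alpha M+\int_\ell^{p_1}A\,(1+\alpha x)\,t'\,dp.$$

The function $\Phi(p)=A(p)\,\zeta(t(p))$ is nonnegative and nondecreasing. By part 2 of Lemma 3, and by (8) with $y=x/(1-x)$,
$$\Phi'\ge A\,t'\Big(\frac{x}{1-x}\,\zeta+1+\phi(\zeta)\Big)\ge A\,t'\,(1+\alpha x)$$
almost everywhere. The last integral is thus at most $\Phi(p_1)\le\zeta(\ln M)$. By (9), $J\le-\alpha M+1+\ln(\alpha M)$. ∎

We can now prove the guarantee. By Lemma 2, it suffices to show that $\sum_i d_i\le\alpha W$.

If $\omega\le\bar p$, then Lemma 2 and (6) give $\sum_i d_i\le\omega/e\le\bar p/e\le\alpha W$.

Otherwise, choose $j$ with $\ell=V_{j-1}\le\bar p<V_j$. By Lemma 2, $u_j\ge V_j-\bar p>0$, and we rescale so that $u_j=1$. Put $M=V_j-\ell$. For $i>j$ we have $G(V_{i-1})=1$, so $u_i\ge V_i-V_{i-1}$ and $d_i\le0$. If $M\le1$, then also $d_j\le0$, and $\sum_i d_i\le\ell/e\le\alpha W$.

It remains to treat $M>1$. Put $s=\ell/M$ and $w=\alpha M$. Lemma 2 gives $G(\ell)\le1/M$, so $I_\ell\le s$. By Lemma 2 and (7),
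$$\sum_{i<j}d_i\le\frac se,\qquad\int_0^\ell Gx_j\le\frac s{1+s}.$$
Combining these bounds with (6), Lemma 4 and (8), we obtain
$$\begin{aligned}\sum_i d_i-\alpha W&\le\sum_{i\le j}d_i-\alpha(\bar p+1-c_j)\\&\le\frac{\alpha s}{1+s}-\Big(w-\frac1e\Big)s-h(w)\ \le\ \phi\Big(w-\frac1e\Big)-h(w).\end{aligned}$$

We check that the last expression is nonpositive for $w\ge0.375$. For $w\ge0.75$, we have $\phi(w-1/e)=0\le h(w)$. Below $0.75$, both functions are nonincreasing, so the following comparisons suffice. They use $\sqrt\alpha<0.6132$ and $1/e<0.3679$.

| Range of $w$ | $\phi(w-1/e)$ at the left end | $h(w)$ at the right end |
|---|---|---|
| $[0.375,\,0.42]$ | $<0.28$ | $>0.287$ |
| $[0.42,\,0.54]$ | $<0.15$ | $>0.156$ |
| $[0.54,\,0.70]$ | $<0.04$ | $>0.056$ |
| $[0.70,\,0.75]$ | $<0.01$ | $>0.037$ |

Hence $\omega\le(1+\alpha)W$. ∎

## B. PROOF OF THEOREM 1: TIGHTNESS

The instance has one large buyer, numbered $0$, whose valuation is always $1$, and $k$ identical small buyers. We first choose the equilibrium and then derive the small buyers' distribution from it.

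Put $\bar p=1-\alpha$. Parametrize prices $p\in[0,\bar p]$ by $t=-\ln(1-p)\in[0,\tau]$, where $\tau=\ln(1/\alpha)$. Let
$$y^*(t)=\big(\sqrt{\alpha/\zeta(t)}-1\big)^+.$$
This function is nonincreasing, and it is integrable because $\zeta(t)\ge t$. Fix $K\ge1$ and $k\ge2$, and define
$$y=\max\{1/k,\min\{K,y^*\}\},\qquad\beta=1-1/k,\qquad A=\exp\Big(-\int_t^\tau y\Big),$$
$$L=\frac\alpha{1-p}=\alpha e^t,\qquad G=AL,\qquad C=\int_0^{\bar p}\frac G{y+\beta}\,dp\le1.$$

**Valuations.** On $[0,\bar p]$, let $U=C/(kAL^\beta)$. Differentiating with respect to $p$ gives
$$\Lambda:=-U'=\frac{C\,(y+\beta)\,L^{1/k}}{k\,\alpha\,A}.$$
This function is positive. It is nonincreasing because $y$ is nonincreasing and $y\ge1/k$. It is at most $(K+1)e^{K\tau}/(k\alpha)$, which is at most $1$ for large $k$.

Choose $0<\epsilon\le\Lambda(\bar p-)$. Extend $\Lambda$ by the value $\epsilon$ on $[\bar p,\ \bar p+C/(k\epsilon))$ and by zero afterwards. Give each small buyer the distribution with $\Pr[v_i>p]=\Lambda(p)$. Then $U_i=U$ on $[0,\bar p]$.

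**Strategies.** The large buyer proposes $\mu=1$ and a price with distribution function $A$, which has an atom at zero. Each small buyer draws a price $p$ with density $f=G/(C(y+\beta))$ on $(0,\bar p)$ and proposes $\mu=\Lambda(p)$.

Since $f\Lambda=L^{1+1/k}/(k\alpha)=\frac{d}{dp}L^{1/k}$, each small buyer has $A_i=L^{1/k}$. On $[0,\bar p]$, it follows that
$$G_{-0}U_0=(1-p)L=\alpha,\qquad G_{-i}U_i=AL^\beta U=C/k\quad(i\ge1).$$
Both products are smaller above $\bar p$. Under any tie-breaking rule, a proposal with price $p$ earns at most $G_{-i}(p)U_i(p)$. The proposed strategies attain this bound, since ties have probability zero. They therefore form a Nash equilibrium.

**The ratio.** By (1), $W=\alpha+C+\bar p-I=1+C-I$, where $I=\int_0^{\bar p}G\,dp$. A designer can place the small buyers first, each with fraction $\epsilon$, and the large buyer last. This gives $\omega\ge(1-\epsilon)^k(1+C)$.

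Let $\epsilon\to0$, then $k\to\infty$, and then $K\to\infty$. By dominated convergence, we may replace $y$ by $y^*$ and $\beta$ by $1$. In this limit, put $x=y^*/(1+y^*)$ and $c=\int_0^{\bar p}Gx\,dp$, so that $C=I-c$.

Equality holds in (8) at $y^*$, so $\frac{d}{dt}(A\zeta)=A(1+\alpha x)$. Also, $G\,dp=\alpha A\,dt$ and $T<\alpha<\tau$. By (9),
$$I+\alpha c=\alpha\int_0^\tau A(1+\alpha x)\,dt=\alpha\,\zeta(\tau)=\alpha.$$
Thus $W$ tends to $1-c$, while the lower bound on $\omega$ tends to $1+I-c=(1+\alpha)(1-c)$. ∎

## C. PROOF OF THEOREM 3

**Part 1.** We use only (1) and the inequalities $GU_i\le u_i$. We may assume that every $u_i$ is positive. Indeed, we can add buyers with zero valuations until $n\ge N$, add $\epsilon$ to every $u_i$ and $n\epsilon$ to $W$, and let $\epsilon\to0$ at the end.

Let $z=\max_i U_i/u_i$. This function is convex, nonincreasing, Lipschitz and eventually zero, and it satisfies $zG\le1$. Let $-y$ be its right derivative. Take independent variables $\tilde v_i$ with
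$$\Pr[\tilde v_i>p]=\min\{1,u_iy(p)\}.$$

Let $p_i$ be the least $p\geq 0$ with $u_iy(p)\le1$. For $p\ge p_i$, we have $\mathrm E[(\tilde v_i-p)^+]=u_iz(p)\ge U_i(p)$. For $p<p_i$, this expectation is $p_i-p+u_iz(p_i)$, which is again at least $U_i(p)$. Since $\mathrm E[\max\{v,p\}]=p+\mathrm E[(v-p)^+]$, replacing the valuations by the $\tilde v_i$ one at a time cannot decrease the expected maximum. Hence
$$\mathrm{OPT}\le\int_0^\infty\Big(1-\prod_i(1-u_iy)^+\Big)dp\le\int_0^\infty\Big(1-\big((1-Sy/N)^+\big)^N\Big)dp.\tag{10}$$
The second step uses $1-\kappa s\ge(1-s)^\kappa$ for $\kappa,s\in[0,1]$, with $\kappa=Nu_i/S$ and $s=Sy/N$.

Because $z$ is Lipschitz, the integral of $1/z$ diverges at the first zero of $z$. So there is $q$ with $z(q)>0$ and $\int_0^q dp/z=S$. By (1),
$$W\ge S+\int_0^q(1-1/z)\,dp=q.$$

Put $a=1/\Gamma_N-1$. Define $w$ on $[0,q]$ by $w(0)=0$ and $w'=(a+m_N(w))/(Sz)$. By (4), $w(q)=1$; set $w=1$ beyond $q$. Apply (3) to (10) with $Y=Sy$, and integrate by parts:
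$$\mathrm{OPT}\le\int_0^\infty\big(1-m_N(w)+Swy\big)dp=\int_0^q\big(1-m_N(w)+Szw'\big)dp=(1+a)\,q.$$
Therefore $W\ge\Gamma_N\,\mathrm{OPT}$. ∎

For part 2 and for Proposition 1, we need the standard smoothness calculation.

**Lemma 5.** *Let $0\le s\le B$, and suppose that $G(p)(B-p)\le s$ for all $p\ge0$. Then*
$$s+\int_0^\infty(1-G)\ \ge\ B-s\ln(B/s)\ \ge\ (1-1/e)B,$$
*where $s\ln(B/s)=0$ for $s=0$.*

*Proof.* Integrate $1-G(p)\ge1-s/(B-p)$ over $[0,B-s)$, and use $s\ln(B/s)\le B/e$. ∎

**Part 2.** Let $u=\max_i u_i$. We consider two cases.

*Case $u\le5S/7$.* By part 1, it suffices to show that $\Gamma_{7/5}>2/3$. By (4), this means that $\int_0^1dw/D(w)<1$, where $D(w)=0.5+1.4w-0.4w^{7/2}$. The function $D$ is concave, and its values at $0,\frac14,\frac12,\frac34,1$ are at least
$$0.5,\quad0.8468,\quad1.1646,\quad1.4038,\quad1.5.$$
Replacing $D$ by the linear interpolation of these values bounds the integral by
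$$0.3799+0.2508+0.1954+0.1724<1.$$

*Case $u>5S/7$.* Apply (6), and (7) with $\ell=\bar p$, to a buyer with utility $u$. This gives
$$S-I\ge u-\frac{uI}{u+I}=\frac{u^2}{u+I}\ge\frac{(5S/7)^2}{5S/7+I}.$$
Solving for $I$, we obtain $I\le\theta S$, where $\theta=(1+\sqrt{11})/7$.

For every $p$ we have $\mathrm{OPT}\le p+\sum_i U_i(p)$, so Lemma 1 gives $G(p)(\mathrm{OPT}-p)\le S$. Taking $p=\bar p$ and using (6) yields $\mathrm{OPT}-W\le I\le\theta S$. Lemma 5 yields $\mathrm{OPT}-W\le S\ln(\mathrm{OPT}/S)$. With $s=S/\mathrm{OPT}$,
$$1-\frac W{\mathrm{OPT}}\le\min\{\theta s,\ s\ln(1/s)\}\le\theta e^{-\theta}<0.333.$$
For the middle inequality, use the first term when $s\le e^{-\theta}$. Otherwise use the second, which is decreasing for $s\ge e^{-\theta}>1/e$. ∎

## D. PROOF OF PROPOSITION 1

Let $B=\mathrm E[\max_i\nu_i]$ and $b=\mathrm E[\eta\,\mathbf 1(\text{the impression is unsold})]$. The deviation of Lemma 1 gives
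$$u_i\ge\mathrm E\big[(\eta+\nu_i-p)^+\,\mathbf 1(Z_j\le p\text{ for all }j\ne i)\big].$$
The variable $\nu_i$ is independent of $(\eta,(Z_j)_{j\ne i})$. We may therefore replace it by a fresh copy $\tilde\nu_i$, and then shrink the event to $\{P\le p\}$. Summing over the buyers,
$$S\ge\mathrm E\big[(\eta+\max_i\tilde\nu_i-p)\,\mathbf 1(P\le p)\big]\ge b+(B-p)\,G(p).$$

Taking $p=B$ shows that $S-b\ge0$. Equation (1) still holds. If $S-b\le B$, Lemma 5 with $s=S-b$ gives $W-b\ge(1-1/e)B$. If $S-b>B$, the same bound is immediate.

Every sold impression is worth at least $\eta$ to its buyer, so $W\ge\mathrm E[\eta]-b$. Therefore
$$\mathrm{OPT}=\mathrm E[\eta]+B\le W+b+\frac e{e-1}(W-b)\le\frac{2e-1}{e-1}\,W.\qquad∎$$

## E. REFERENCES

[1] J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk, and T. Vredeveld. Posted price mechanisms for a random stream of customers. In *EC*, 2017.

[2] J. Correa, M. Fichtl, R. Jlibene, R. Laraki, V. Livanos, K. Schewior, and V. Verdugo. Threshold dynamics and correlated prophet inequalities. arXiv:2607.09887, 2026.

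[3] Y. Deng, S. Lahaie, and V. Mirrokni. Preferred deals in general environments. In *IJCAI*, 2019.

[4] N. R. Devanur, J. Morgenstern, and V. Syrgkanis. Draft auctions. arXiv:1311.2820, 2013.

[5] N. R. Devanur, J. Morgenstern, V. Syrgkanis, and S. M. Weinberg. Simple auctions with simple strategies. In *EC*, 2015.

[6] M. Feldman, B. Lucier, and N. Nisan. Correlated and coarse equilibria of single-item auctions. In *WINE*, 2016.

[7] J. Hartline, D. Hoy, and S. Taggart. Price of anarchy for auction revenue. In *EC*, 2014.

[8] T. P. Hill and R. P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability*, 10(2), 1982.

[9] D. Hoy, S. Taggart, and Z. Wang. A tighter welfare guarantee for first-price auctions. In *STOC*, 2018.

[10] N. Immorlica, S. Singla, and B. Waggoner. Prophet inequalities with linear correlations and augmentations. In *EC*, 2020.

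[11] Y. Jin and P. Lu. First price auction is $1-1/e^2$ efficient. *Journal of the ACM*, 70(5), 2023.

[12] R. P. Kertz. Stop rule and supremum expectations of i.i.d. random variables: A complete comparison by conjugate duality. *Journal of Multivariate Analysis*, 19(1), 1986.

[13] B. Kveton, S. Mahdian, S. Muthukrishnan, Z. Wen, and Y. Xian. Waterfall bandits: Learning to sell ads online. arXiv:1904.09404, 2019.

[14] D. Li. The sharp order-selection prophet inequality. arXiv:2612.23684, 2026.

[15] V. Mirrokni and H. Nazerzadeh. Deals or no deals: Contract design for online advertising. In *WWW*, 2017.

[16] B. Peng and Z. G. Tang. Order selection prophet inequality: From threshold optimization to arrival time design. In *FOCS*, 2022.

[17] B. Peng and Z. G. Tang. Order-selection prophet inequality goes I.I.D. arXiv:2610.34892, version 2, 2026.

[18] L. K. Simon and W. R. Zame. Discontinuous games and endogenous sharing rules. *Econometrica*, 58(4), 1990.

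[19] N. Singhal. The sharp free-order prophet inequality. arXiv:2612.26700, 2026.

[20] V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. In *STOC*, 2013.

[21] The price of anarchy for first-price auctions: A short proof of the $1-1/e^2$ lower bound. arXiv:2612.20236, 2026.
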